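# Rounding the Learning Rate Makes Optimistic Q-Learning Exponentially Inefficient

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic Q-learning is provably efficient with the learning rate $(H+1)/(H+t)$, where $H$ is the horizon and $t$ counts visits. In practice, learning rates are often held constant and cut at intervals. We show that this can destroy efficiency. If the count in the learning rate is rounded down to a power of two, the regret after $K$ episodes can be at least $K^{0.99}$, with high probability, for $K$ exponentially large in $H$. The hard problems have polynomial size and a fixed initial state, and the rounded rate lies between two efficient ones. We also determine the price of rounding. For a fixed accuracy factor $\rho\in(1,2]$, the worst-case regret bound is multiplied by $\exp(\Theta(H\ln^2\rho))$, whereas the existing analysis gives $\exp(O(H\ln\rho))$. Preventing value estimates from increasing removes the loss.

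**KEYWORDS:** Reinforcement learning; model-free learning; learning rates; regret lower bounds

## 1 INTRODUCTION

Model-free reinforcement learning estimates values directly, and its learning rate decides how quickly old estimates are forgotten. The classical rate $1/t$ forgets too slowly and needs time exponential in the effective horizon [2, 9]. Jin et al. [5] introduced the faster rate $(H+1)/(H+t)$. They proved that, together with a confidence bonus, it gives $\sqrt K$ regret with a factor polynomial in $H$.

Their proof uses the fact that one observation has total weight at most $1+1/H$ in all later estimates. The same fact underlies later infinite-horizon [10] and gap-dependent [12, 13] analyses, and stage-based updates are designed to reproduce it [14]. Neustroev and de Weerdt [8] allow a general learning rate with total weight $\eta$. Their regret bound is proportional to a *magnitude function*, which grows like $\eta^H$.

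This formulation raises a question. If the rate is halved from time to time instead of being lowered smoothly, then $\eta$ is about 2 and the magnitude is about $2^H$. Is this loss real?

There are reasons to expect that it is not. The heavily weighted observations are only those made just before a cut. Step decay is nearly optimal for stochastic least squares [3]. For synchronous Q-learning, one sharp sample bound covers all rates between two envelopes [6], and other practical schedules also have guarantees [1].

Our main contribution is a proof that the loss is real. Greedy action selection can move a short burst of overestimation to the moment of a cut, where the burst is stretched in time. Repeating this along the horizon makes it exponentially long. To our knowledge, this is the first exponential lower bound for optimistic Q-learning with a valid bonus and a rate within a constant factor of the standard one.

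We also improve the upper bound, replacing the total weight by an $\ell_2$ inequality. For halving, this reduces $2^H$ to $(9/8)^H$. It shows that relative errors of order $1/\sqrt H$ are harmless, where the total-weight argument asks for $1/H$. The exponents of our two bounds agree up to an absolute constant.

We first describe the algorithm and state the bounds. Then we prove them, and finally we show how to make the algorithm insensitive to rounding.

## 2 BACKGROUND

This section fixes the setting, which is a special case of that of [8].

### 2.1 Non-Stationary Markov Decision Processes

An agent interacts with a non-stationary Markov decision process (NS-MDP) for $K$ episodes of $H\ge2$ steps, and $T=HK$. There are $X$ state-action pairs $x$. Rewards $r_h(x)\in[-1,1]$ are deterministic and undiscounted. We write $[\mathcal P_hf](x)$ for the expectation of $f$ at the next state.

The value bounds are known and have unit span: $V_h^\pi(s)\in[-1,0]$ for every step, state and policy. If $\pi^k$ is the policy of episode $k$, the total regret is
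$$R=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$
We may draw the successors of each $(h,x)$ in advance, as an independent sequence called its *tape*.

### 2.2 Optimistic Q-Learning

We study Algorithm 1 of [8] with zero initial Q-values and no separate bonus for optimism. Actions are greedy, and ties are broken in a fixed order. Let
$$\bar V_h(s)=\min\{0,\max Q_h(s,\cdot)\},\qquad \bar V_{H+1}=0.$$
A superscript $k$ on an estimate refers to the start of episode $k$.

For a learning rate with $\alpha_1=1$, put $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$. After $t\ge1$ visits in episodes $k_1<\dots<k_t$, the updates give
$$Q_h(x)=r_h(x)+\beta(t)+\sum_{i=1}^t\alpha_t^i\,\bar V_{h+1}^{k_i}(s_{h+1}^{k_i}).\tag{1}$$
The standard rate and the cumulative bonus are
$$\bar\alpha_t=\frac{H+1}{H+t},\qquad\beta(t)=\sqrt{\iota\bar\alpha_t},\qquad\iota\ge8\ln\frac{2TX}{\delta},\tag{2}$$
where $\delta\in(0,1)$. With equality for $\iota$, this is the bonus of [8, equation (24)] for $\lambda=\omega=c=1$. We use the formula for $\beta$ at all real $t\ge0$.

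## 3 ROUNDING IN Q-LEARNING

This section describes the learning rates that we allow and presents our results.

### 3.1 Representation of Rounding

The standard rate depends on the number $t-1$ of earlier visits. We replace this number by an approximation. Throughout, $1\le\rho\le2$.

**Condition 1 ($\rho$-accuracy).** *There is a deterministic sequence $\tilde n_t\in[(t-1)/\rho,\,t-1]$ such that*
$$\alpha_t=\frac{H+1}{H+1+\tilde n_t}.$$

Such a rate lies between $\bar\alpha_t$ and $(\lambda H+1)/(\lambda H+t)$, where $\lambda H+1=\rho(H+1)$. Both of these rates are efficient [8, Theorem 5.7].

**Example 3.1 (step decay).** For $\rho>1$, take $\tilde n_1=0$ and $\tilde n_t=\rho^{\lfloor\log_\rho(t-1)\rfloor}$. This rate is non-increasing, and
$$\alpha_t=1/w_j\quad\text{for }t_j<t\le t_{j+1},\qquad\text{where }t_j=\lceil\rho^j\rceil,\quad w_j=1+\frac{\rho^j}{H+1}.$$
For large $H$ and $j$, the observation made at visit $t_j$ has total weight close to $\rho$.

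### 3.2 The Total Regret Bounds

We begin with the upper bound. Let $N_\rho=(1+\rho)^2/(4\rho)$.

**Theorem 3.2.** *Under Condition 1, for every NS-MDP and every sequence of initial states,*
$$\mathbb E R=O\Big(N_\rho^H\sqrt{H^3XK\iota\ln(2K)}\Big)+\delta T,$$
*with an absolute implied constant.*

Since $N_\rho=\cosh^2(\frac12\ln\rho)\le\exp(\frac14\ln^2\rho)$, the factor $N_\rho^H$ is bounded when $\rho=1+O(H^{-1/2})$. Our main result shows that an exponential factor is necessary when $\rho$ is fixed.

**Theorem 3.3.** *Fix $\rho\in(1,2]$, $\nu\in(0,\frac12]$ and $\Lambda\ge1$. There is an integer $d$ such that the following holds for all sufficiently large $H$. Let $X=H^d$, let*
$$H^d\le K\le\exp\big(\nu H\ln^2\rho/22\big),$$
*and let $\iota\le\Lambda H$ satisfy (2). Then there is an NS-MDP with $X$ pairs, at most two actions per state and a fixed initial state on which the rate of Example 3.1 gives*
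$$R\ge K^{1-\nu}$$
*with probability at least $1-\delta$.*

In this range of $K$, and for $\delta\ge1/T$, the restriction $\iota\le\Lambda H$ allows any constant multiple of the standard bonus.

To compare the theorems, take $\delta=1/T$ and equality in (2). Let $\mu_\rho(H)$ be the supremum of $\mathbb ER/\sqrt{H^3XK\iota\ln(2K)}$ over all NS-MDPs, all $K$ and all $\rho$-accurate rates.

**Corollary 3.4.** *For each $\rho\in(1,2]$ and all sufficiently large $H$,*
$$\tfrac1{400}H\ln^2\rho\le\ln\mu_\rho(H)\le\tfrac14H\ln^2\rho+O(1).$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, use Theorem 3.3 with $\nu=\frac14$, $\Lambda=1$ and $K=\lfloor\exp(H\ln^2\rho/88)\rfloor$. The ratio is then at least $K^{1/4}$ divided by a polynomial in $H$. □

## 4 PROOF OF THEOREM 3.2

We propagate the overestimation from step to step in the Euclidean norm. We assume Condition 1 throughout, and write $\bar\alpha_t^i$ for the weights of the standard rate.

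### 4.1 Properties of the Learning Rate

**Lemma 4.1.** *For $t\ge1$, we have $\sum_i\alpha_t^i=1$ and $\sum_i(\alpha_t^i)^2\le2\bar\alpha_t$. Moreover, $\sum_{i\le m}\alpha_t^i\le\sum_{i\le m}\bar\alpha_t^i$ for $m\le t$. The last sum is at most $e^{-H/4}$ if $t\ge\max\{2m,H\}$.*

*Proof.* Telescoping gives $\sum_{i\le m}\alpha_t^i=\prod_{l=m+1}^t(1-\alpha_l)$. Since $\alpha_l\ge\bar\alpha_l\ge\bar\alpha_t$, this proves all claims except the bound on squares. For that bound, use $\alpha_i\le\rho\bar\alpha_i$ and $\bar\alpha_t^i/\bar\alpha_t^{i+1}=i/(H+i)$. They give $\alpha_t^i\le\rho\bar\alpha_t^i\le2\bar\alpha_t$. □

The next lemma replaces the bound on total weights. Its proof adapts Elliott's proof of Hardy's inequality [4, Theorem 326].

**Lemma 4.2.** *Let $\sigma^2=N_\rho(1+1/H)$. If $y_t=\sum_i\alpha_t^iu_i$, then $\sum_{t\le n}y_t^2\le\sigma^2\sum_{t\le n}u_t^2$.*

*Proof.* Put $c=(1+\rho)/2$, $y_0=0$, $\theta_1=1$, and $\theta_t=(t-1)/\tilde n_t\in[1,\rho]$ for $t>1$. The update reads $(t-1)(y_t-y_{t-1})=(H+1)\theta_t(u_t-y_t)$. Hence
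$$\frac{t-1}{H+1}(y_t^2-y_{t-1}^2)\le2\theta_ty_t(u_t-y_t)\le cu_t^2-\Big(2\theta_t-\frac{\theta_t^2}{c}\Big)y_t^2\le cu_t^2-\frac\rho cy_t^2.$$
The last step uses $(\theta_t-1)(\rho-\theta_t)\ge0$. The left-hand sides sum to at least $-\sum_ty_t^2/(H+1)$. As $\rho/c\ge1$, we obtain $\frac\rho c\cdot\frac H{H+1}\sum_ty_t^2\le c\sum_tu_t^2$. □

### 4.2 Bounds on Q-Value Differences

We use the Azuma–Hoeffding inequality [7] in the following form. If each martingale difference $Y_i$ conditionally lies in an interval of length one, then $\Pr(\sum_ic_iY_i\ge z)\le\exp(-2z^2/\sum_ic_i^2)$ for $z>0$. By Lemma 4.1,
$$\Pr\Big(\sum_i\alpha_t^iY_i\ge\beta(t)/2\Big)\le e^{-\iota/4}.\tag{3}$$
Let $\varphi_h^k=[\bar V_h^k-V_h^\star](s_h^k)$ denote the overestimation.

**Lemma 4.3** (cf. [5, Lemma 4.3]). *With probability at least $1-\delta/4$, we have $\bar V_h^k\ge V_h^\star$ for all $h$ and $k$, and every pair visited $t\ge1$ times satisfies*
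$$\tfrac12\beta(t)\le[Q_h-Q_h^\star](x)-\sum_i\alpha_t^i\varphi_{h+1}^{k_i}\le2\beta(t).\tag{4}$$

*Proof.* By (1), the middle expression equals $\beta(t)+\sum_i\alpha_t^iY_i$, where $Y_i=V_{h+1}^\star(s_{h+1}^{k_i})-[\mathcal P_hV_{h+1}^\star](x)$. Apply (3) with both signs to every tape and every $t\le K$. The failure probability is at most $2TXe^{-\iota/4}\le\delta/4$. Optimism follows from (4) by backward induction on $h$, because the initial value and the cap are both $0$. □

### 4.3 The Total Regret

*Proof of Theorem 3.2.* Let $g_h^k=V_h^\star(s_h^k)-Q_h^\star(x_h^k)\in[0,1]$. The Bellman equations give $\mathbb ER=\mathbb E\sum_{h,k}g_h^k$. It therefore suffices to bound this sum on the event of Lemma 4.3. Put
$$G=2\sqrt{X\big(1+\iota(H+1)\ln(2K)\big)},\qquad\tau=HG/\sqrt K.$$
If $\tau>1$, then $R\le K\le HG\sqrt K$. Assume that $\tau\le1$, and define the following Euclidean norms over $k$:
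$$\Phi_h=\|\varphi_h+\tau\|_2,\qquad\Psi_h=\|\varphi_h+g_h+\tau\|_2.$$

Suppose that $x_h^k$ has had $t$ earlier visits. If $t=0$, then $\varphi_h^k+g_h^k+\tau\le2$. Otherwise, greediness and (4) give
$$\varphi_h^k+g_h^k+\tau\le\sum_i\alpha_t^i(\varphi_{h+1}^{k_i}+\tau)+2\beta(t).$$
Apply Lemma 4.2 to each pair and use the triangle inequality. This yields
$$\Phi_h\le\Psi_h\le\sigma\Phi_{h+1}+G,\qquad\Phi_{H+1}=HG.$$
Thus $\Psi_h\le2\sigma^HHG$, and
$$\sum_h(\Psi_h-\Phi_h)\le\sum_h\sigma^{h-1}(\sigma\Phi_{h+1}+G-\Phi_h)\le2\sigma^HHG.$$
Finally, $2\tau\sum_kg_h^k\le\Psi_h^2-\Phi_h^2\le2\Psi_h(\Psi_h-\Phi_h)$. Summing over $h$ gives
$$\sum_{h,k}g_h^k\le4\sigma^{2H}HG\sqrt K\le4eN_\rho^HHG\sqrt K.\qquad\square$$

## 5 PROOF OF THEOREM 3.3

A few lucky transitions create a pulse of overestimation. A chain of $L$ actions carries the pulse across a cut of the learning rate, which makes it about $\rho$ times longer and only slightly lower. A greedy choice then postpones it until just before the next cut. The rate is constant between cuts, so the postponed pulse has the right length to be stretched again.

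### 5.1 Constants and the Shape of a Pulse

Set
$$L=\Big\lceil\frac{20}{\nu\ln\rho}\Big\rceil,\qquad\kappa=\rho^{-\nu/2},\qquad B=\frac{\pi}{\tan(\pi/L)}\in[9,L].$$
Let $F_0(\xi)=\sin(\pi\xi/B)$ on $[0,B]$ and $F_0=0$ elsewhere. Define
$$F_l(\xi)=\int_0^\infty e^{-z}F_{l-1}(\xi-z)\,dz,\qquad\text{so that }F_l'=F_{l-1}-F_l.$$
These functions are 1-Lipschitz, take values in $[0,1]$ and vanish for $\xi\le0$. For $l\ge1$ they are positive when $\xi>0$.

**Lemma 5.1.** *There is $\varepsilon\in(0,1-\kappa]$ such that $F_L(B+\xi)\ge\kappa F_0(\xi)+\varepsilon$ for all $\xi\in[0,B]$.*

*Proof.* The function $Y(\xi)=\cos(\pi/L)\sin(\pi\xi/B-\pi/L)$ satisfies $Y(0)<0$. On $[0,2B]$ it satisfies $Y'+Y=\sin(\pi\xi/B)\le F_0$, so $F_1\ge Y$ there. Hence $F_1(\xi)\ge\cos(\pi/L)F_0(\xi-B/L)$ for all $\xi$. Iteration gives $F_L(B+\xi)\ge\cos^L(\pi/L)F_0(\xi)$, and
$$\cos^L(\pi/L)\ge1-\frac{\pi^2}{2L}>e^{-10/L}\ge\kappa.$$
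Thus $F_L(B+\xi)-\kappa F_0(\xi)$ is positive inside $[0,B]$. It is also positive at the endpoints. Let $\varepsilon$ be its minimum. Taking $\xi=B/2$ shows that $\varepsilon\le1-\kappa$. □

Put
$$M=\frac{4L}{\rho^{-1/4}-\rho^{-1/2}},\qquad D=\frac{4(M+L)}{\varepsilon}.$$
In this section, implied constants depend only on $\rho$, $\nu$ and $\Lambda$. We choose an integer $A$ that is large in terms of these three, and then take $H$ large in terms of $A$.

Let $j_0$ be the least $j$ with $\rho^j\ge A^2H^2$. For $j\ge j_0$, put
$$a_j=\kappa^{j-j_0}/H,\qquad b_j=\lfloor Bw_j\rfloor.$$
Then $A\le w_j=\Theta(\rho^j/H)$ and $\sqrt\rho\le w_{j+1}/w_j\le2$. Since $\iota\le\Lambda H$ and $\kappa\ge\rho^{-1/2}$, every $t=\Omega(\rho^j)$ satisfies
$$\beta(t)=O\big(\rho^{-(j-j_0)/2}/A\big),\qquad w_j|\beta'(t)|=O(a_j/A).\tag{5}$$
All these estimates are uniform in $j$.

### 5.2 Traces and Gates

Let $\bot$ be an absorbing state with reward zero. By (1), its estimate $\bar V$ is always zero. Every other state is used at one step only, and behaves like $\bot$ at the remaining steps. A *gadget* is a path of states, each reachable through a single action, with all other transitions leading to $\bot$.

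The *trace* of a state is its estimate $\bar V$ after $n$ visits, for $n\ge0$. The trace of an action is $\min\{0,Q\}$ after $n$ plays. Once the tapes are fixed, a trace depends only on the part of the gadget that follows.

Define an averaging operator by
$$\mathcal Wf(0)=f(0),\qquad\mathcal Wf(n)=(1-\alpha_n)\mathcal Wf(n-1)+\alpha_nf(n-1).$$
By (1), an action with reward $r$ that leads to a state with trace $f$ has Q-value $r+\beta(n)+\mathcal Wf(n)$ after $n\ge1$ plays.

Write $\underline f(n)=\min_{i\le n}f(i)$, and define the *excess*
$$\mathrm{ex}_n(f)=\sum_{i\le n}\big(f(i)-\underline f(i)\big).$$

**Lemma 5.2.**

1. *If $f$ is non-increasing, then so is $\mathcal Wf$, and $\mathcal Wf\ge f$.*
2. *If $f$ is non-increasing and $u\ge0$, then $\mathrm{ex}_n(\min\{0,f+u\})\le\sum_{i\le n}u(i)$.*
3. *If $0\le u\le c$ on $[0,n]$, then $\sum_{i=m}^n\mathcal Wu(i)\le\sum_{i=m}^nu(i)+c/\alpha_{n+1}$.*

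*Proof.* Part 1 follows by induction. In part 2, the running minimum at $i$ is at least $\min\{0,f(i)\}$. For part 3, write
$$\mathcal Wu(i)-u(i)=\big(\mathcal Wu(i)-\mathcal Wu(i+1)\big)/\alpha_{i+1}.$$
Now sum by parts, using that $1/\alpha_i$ is non-decreasing and $0\le\mathcal Wu\le c$. □

**Definition 5.3.** An action with trace $e$ *carries a $j$-pulse* if there is $n_0\le t_j$ such that, with $n_1=n_0+b_j$:

- **(P1)** $\min_{n\le n_1}e(n)=-a_j$;
- **(P2)** $e(n)>-a_j$ and $e(n)\ge-a_j+a_jF_0((n-n_0)/w_j)$ for $n_0\le n\le n_1$;
- **(P3)** $\mathrm{ex}_{n_1}(e)\le Ma_jw_j$.

A *gate with delay $m\ge2$* is a state that offers such an action together with an *exit*. The exit leads to $\bot$ and has reward $-a_j-\beta(m-\frac12)$. Its trace $z$ is non-increasing, with $z(m-1)>-a_j>z(m)$.

The next lemma uses the fact that a greedy index rule interleaves running minima. This fact is familiar from Weber's proof of the Gittins index theorem [11].

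**Lemma 5.4.** *The trace $f$ of the gate has the following properties.*

1. *$f(n)\ge-a_j$ for $n\le n_1+m$, and $f(n+m)=e(n)$ for $n_0\le n\le n_1$.*
2. *$f(n_1+m+i)\ge z(m+i)$ for $i\ge0$, and $\underline f(n_1+m-i)\le z(m-i-1)$ for $0\le i<m$.*
3. *$\mathrm{ex}_{n_1+m}(f)\le\mathrm{ex}_{n_1}(e)$.*

*Proof.* When the two actions have counts $(n,i)$, we have $f(n+i)=\max\{e(n),z(i)\}$, and the action played attains this maximum.

While $n\le n_1$, we have $e(n)>z(m)$, so $i\le m$. By (P1) and (P2), $e(n')=-a_j$ for some $n'<n_0$. The first action cannot be played from count $n'$ until $i=m$. The counts therefore pass through $(n',m),\dots,(n_1,m)$, which proves part 1.

At time $n_1+m+i$, the exit has count at most $m+i$. At time $n_1+m-i$, it has count at least $m-i$, so $f$ has already taken the value $z(m-i-1)$. This proves part 2.

At counts $(n,i)$ we have $\underline f\ge\max\{\underline e(n),z(i)\}$. If $f>\underline f$, then $f=e(n)>z(i)$. In that case the first action is played next, and $f-\underline f\le e(n)-\underline e(n)$. Each $n$ is thus charged at most once, which proves part 3. □

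### 5.3 Creating a Pulse

Let $n_0=\lfloor t_{j_0}/3\rfloor$, $n_1=n_0+b_{j_0}$, $n_-=n_0-A^3$ and $p=n_0^{-2}$.

The *source* is an action that leads to $\bot$ with probability $p$. Otherwise it leads to a *toll* state, whose only action has reward $-\frac12$ and leads to $\bot$. The *reference tape* sends the source to $\bot$ exactly on the plays $n_-+1,\dots,n_0$, which we call lucky.

**Lemma 5.5.** *The reward $r$ of the source can be chosen so that its true value lies in $[-O(1/A),-a_{j_0}]$ and, on the reference tape, it carries a $j_0$-pulse. On this tape, a gate with delay $m>n_1$ plays the source at most $n_0^2$ times.*

*Proof.* Write $a=a_{j_0}=1/H$ and $w=w_{j_0}=\Theta(A^2H)$. The toll has trace $v(n)=\min\{0,\beta(n)-\frac12\}$. Put $y(n)=r+\beta(n)+\mathcal Wv(n)$, which is decreasing.

The Q-value $Q(n)$ of the source equals $y(n)$ for $1\le n\le n_-$. Any later play $i$ sees a value of at least $v(i-1)$, and a lucky one sees $0\ge v(i-1)+\frac14$. Hence $Q\ge y$. On $[n_-,n_1]$ we have $\alpha_n=\Theta(1/w)$, and this interval has length $O(w)$. Each lucky play thus has weight $\Omega(1/w)$ at counts in $[n_0,n_1]$, so
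$$Q(n)\ge y(n)+\Omega(A^3/w)=y(n)+\Omega(Aa)\qquad(n_0\le n\le n_1).\tag{6}$$

The lag $\ell=\mathcal Wv-v\in[0,1]$ satisfies
$$\ell(n)=(1-\alpha_n)\ell(n-1)+v(n-1)-v(n).$$
On $[n_0/2,n_0]$ we have $\alpha_n\ge1/w$, and the last difference is $O(a/(Aw))$ by (5). Therefore $\ell(n_-)\le e^{-\Omega(H)}+O(a/A)=O(a/A)$. Using (5) again gives $y(n_-)-y(n_1)=O(a/A)$.

Choose $r$ so that $\min_{1\le n\le n_1}Q(n)=-a$, which is (P1). Then
$$y(n_1)\le-a\le y(n_-).\tag{7}$$
Thus $y\ge-2a$ up to $n_1$, and by (6) the trace is zero on $[n_0,n_1]$. This gives (P2). The trace is non-increasing up to $n_-$, so its excess is at most $a(A^3+b_{j_0})\le Maw$. This gives (P3).

From (5), (7) and the bounds on $\ell$,
$$-O(1/A)\le r-\tfrac12\le-a-2\beta(n_1).$$
The true value is $r-\frac12+\frac p2$ and $p\le\beta(n_1)$, so it lies in the stated interval.

At count $n_0^2$, the first half of the plays has weight at most $e^{-H/4}$ by Lemma 4.1. The other plays see the value $-\frac12+O(\beta(n_0^2))$. For large $H$, therefore,
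$$Q(n_0^2)\le r-\tfrac12+O\big(\beta(n_0^2)\big)+e^{-H/4}<-a-\beta(n_1).$$
This is below the reward of the exit, whose Q-value always exceeds its reward. The source is never played again. □

Call a gadget *active* if the tape of its source agrees with the reference tape on the first $n_0^2$ plays. This has probability at least $p^{A^3}/4$. The source will always be placed in a gate with $m>n_1$. In an active gadget, that gate and all states before it then have the same traces as on the reference tape. We use the reference tape to choose all remaining rewards.

### 5.4 Stretching a Pulse

Suppose that an action carries a $j$-pulse on $[n_0,n_1]$. Put $n_0'=t_{j+1}$ and $n_1'=n_0'+b_{j+1}$. Place the action in a gate with delay $m=n_0'-n_1=\Omega(\rho^j)$.

Precede this gate by $L$ deterministic actions in series, joined by $L-1$ states with one action each. All $L$ actions have reward $-\beta(n_1')$. The first of them, which is farthest from the gate, receives an additional reward $r'$.

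**Lemma 5.6.** *For some $r'\in[0,a_j-a_{j+1}]$, the first action carries a $(j+1)$-pulse.*

*Proof.* Write $a=a_j$, $w=w_j$ and $w'=w_{j+1}$, and consider only counts $n\le n_1'$. The function $\psi(n)=\beta(n)-\beta(n_1')$ is non-negative and decreasing. Let $f_0$ be the trace of the gate, and put
$$f_l=\min\{0,\psi+\mathcal Wf_{l-1}\}\qquad(1\le l\le L).$$
The first action has trace $e'=\min\{0,r'+f_L\}$. By Lemma 5.4 and (5), all $f_l$ lie in $[-a,0]$ up to $n_0'$ and in $[-2a,0]$ up to $n_1'$.

*Step 1: the pulse crosses the cut.* Define
$$\chi(n)=\begin{cases}B+(n-n_0')/w&\text{if }n\le n_0',\\ B+(n-n_0')/w'&\text{otherwise.}\end{cases}$$
Whenever $\chi(n)>0$, we have $\chi(n)-\chi(n-1)=\alpha_n\le1/w$. This identity is where we use that the rate is constant between cuts. We claim that
$$f_l(n)\ge-a+aF_l(\chi(n))-E_l,\qquad E_l=E_0+la/w,\quad E_0=O(a/A).\tag{8}$$

For $l=0$ and $n\le n_0'$, this follows from (P2) and Lemma 5.4(1), since rounding $Bw$ changes the argument of $F_0$ by at most $1/w$. For $l=0$ and $n>n_0'$, it follows from Lemma 5.4(2) and (5).

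Assume (8) for $l-1$. We show by induction on $n$ that its right-hand side for $l$ is at most $\mathcal Wf_{l-1}(n)$. If $\chi(n)\le0$, this holds because $f_{l-1}\ge-a-E_{l-1}$. Otherwise, since $F_l'$ is 2-Lipschitz,
$$F_l(\chi(n))\le(1-\alpha_n)F_l(\chi(n-1))+\alpha_nF_{l-1}(\chi(n-1))+\alpha_n^2.$$
The error at $n$ is therefore at most $(1-\alpha_n)E_l+\alpha_nE_{l-1}+a\alpha_n^2\le E_l$. As $\psi\ge0$ and the bound is non-positive, (8) follows.

For large $A$, Lemma 5.1 now gives
$$f_L(n)\ge-a+\kappa aF_0\big((n-n_0')/w'\big)+\tfrac34\varepsilon a\qquad(n_0'\le n\le n_1').\tag{9}$$

*Step 2: the trace is low before the pulse.* Let $I$ consist of the $\lceil Dw\rceil$ integers preceding $n_0'$. By Lemma 5.4(2) and (5), both $\underline f_0+a$ and $\psi$ are $O(a/A)$ on $I$. By (P3) and Lemma 5.4(3),
$$\sum_{n\in I}(f_0(n)+a)\le Maw+|I|\,O(a/A).$$
By Lemma 5.2(3), passing from $f_{l-1}$ to $f_l$ adds at most $aw+|I|\,O(a/A)$ to this sum. The average of $f_L+a$ on $I$ is thus at most
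$$(M+L)a/D+O(a/A)\le\varepsilon a/2.$$
Together with (9), this shows that $y=\min_{n\le n_1'}f_L(n)$ lies in $[-a,-a+\varepsilon a/2]$.

Set $r'=-\kappa a-y$. Since $\varepsilon\le1-\kappa$, we have $0\le r'\le a-\kappa a$. Property (P1) holds for $e'$ by this choice, and (P2) follows from (9).

*Step 3: the excess stays bounded.* Lemma 5.4(3) gives $\mathrm{ex}_{n_1'}(f_0)\le Maw+2ab_{j+1}$.

Write $f_{l-1}=\underline f_{l-1}+u$ with $0\le u\le2a$. The three parts of Lemma 5.2 show that $\mathrm{ex}_{n_1'}(f_l)\le\mathrm{ex}_{n_1'}(f_{l-1})+2aw'$. The same argument applies to $e'$, with $\psi+r'$ in place of $\psi$. Since $B\le L$,
$$\mathrm{ex}_{n_1'}(e')\le Maw+4Law'\le\big(M\rho^{-1/2}+4L\big)aw'=M\rho^{-1/4}aw'\le M\kappa aw'.$$
This is (P3). □

**Corollary 5.7.** *For every integer $u\in[t_{j_0+2},K]$ there is a gadget of depth at most $H-1$ with all policy values in $[-\frac12,0]$. If it is active, the trace of its first state exceeds the optimal value by at least $K^{-\nu/2}/(2H)$ at every count $n$ with $|n-u|\le u/(8H)$.*

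*Proof.* Choose $j$ with $t_{j+2}\le u<t_{j+3}$. Lemmas 5.5 and 5.6 give an action that carries a $j$-pulse on some interval $[n_0,n_1]$. Place it in a gate with delay $u-n_0-\lfloor Bw_j/2\rfloor$.

Since $L\le21/(\nu\ln\rho)$, the depth is at most $2+L\log_\rho K\le2+21H/22\le H-1$.

The bound on $r'$ shows inductively that all policy values at a gate of level $j$ are at most $-a_j$. The states between gates have lower values still. By (5), the source value and the exit rewards are at least $-O(1/A)$, and the negative rewards along all chains sum to at least $-O(1/A)$. The toll has value $-\frac12$. Thus all values lie in $[-\frac12,0]$.

Finally, $u/(8H)\le2w_j$ and $B\ge9$. At the stated counts, the argument of $F_0$ supplied by (P2) and Lemma 5.4(1) is within $B/3$ of $B/2$. The trace is therefore at least $-a_j/2$, and $a_j\ge K^{-\nu/2}/H$. □

### 5.5 The Total Regret

A single pulse need not cause regret, because the agent may abandon the gadget before the pulse arrives. We combine gadgets so that one of them is always in a pulse.

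*Proof of Theorem 3.3.* Choose a set $U$ of $O(H\ln K)=O(H^2)$ integers such that every real $v\in[H^4,K]$ has some $u\in U$ with
$$u\le v\le u\big(1+\tfrac1{32H}\big).\tag{10}$$
For each $u\in U$, take $\lceil4H^2p^{-A^3}\rceil$ independent copies of the gadget of Corollary 5.7. Their total number $S$ is bounded by a polynomial in $H$ whose degree depends only on $A$. Put
$$t^*=SH^4,\qquad a=K^{-\nu/2}/H,\qquad\Delta=a/(16t^*).$$

The initial state has two actions. The action *go* has reward $-\frac14$ and leads to a uniformly random gadget. The action *stop* has reward $Q_1^\star(\mathit{go})+\Delta$ and leads to $\bot$. All policy values lie in $[-1,0]$. For large $d$ there are at most $H^d$ pairs, and we add unreachable states to obtain equality.

We use four events.

1. The event of Lemma 4.3 holds. This fails with probability at most $\delta/4$.
2. Every $u\in U$ has an active copy. This fails with probability at most $|U|e^{-H^2}$.
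3. For all $t^*\le t\le K$, each gadget occurs $(1\pm\frac1{32H})t/S$ times among the first $t$ entries of the tape of *go*. By the multiplicative Chernoff bound, this fails with probability at most $2KSe^{-\Omega(H^2)}$.
4. For $i>t^*$, select an active copy whose $u$ satisfies (10) for $v=(i-1)/S$. Let $Z_i$ indicate that the $i$-th entry of the tape of *go* is this copy. We require
$$\sum_{t^*<i\le t}\alpha_t^i(Z_i-1/S)\ge-\beta(t)/2\qquad\text{for all }t\le K.$$
Given source tapes that satisfy event 2, the $Z_i$ are independent with mean $1/S$. By (3), this fails with probability at most $Ke^{-\iota/4}\le\delta/4$.

The assumptions on $\iota$ imply $\delta\ge e^{-\Lambda H}$. For large $H$, all four events therefore hold with probability at least $1-\delta$. Assume that they do.

Before play $i>t^*$ of *go*, the selected copy has count within $u/(8H)$ of $u$. The overestimation seen by this play is thus at least $aZ_i/2$. All other overestimations are non-negative. After $t\ge1$ plays, (4) gives
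$$[Q_1-Q_1^\star](\mathit{go})\ge\frac{\beta(t)}4+\frac a{2S}\sum_{t^*<i\le t}\alpha_t^i.$$
If $t<2t^*$, the first term is at least $1/(8t^*)\ge2\Delta$. Otherwise, Lemma 4.1 shows that the second is at least $a/(4S)\ge2\Delta$. The bound $2\Delta$ also holds before the first play.

After $n\ge1$ plays, *stop* has Q-value $Q_1^\star(\mathit{go})+\Delta+\beta(n)$. It can be played again only if $\beta(n)\ge\Delta$. Its number of plays is therefore at most
$$1+\iota(H+1)/\Delta^2=O\big(H^4(t^*)^2K^\nu\big)\le K/2,$$
provided that $d$ is large, since $K\ge H^d$ and $\nu\le\frac12$. Every other episode has regret at least $\Delta$. Increasing $d$ if necessary, we obtain
$$R\ge\frac{K\Delta}2=\frac{K^{1-\nu/2}}{32Ht^*}\ge K^{1-\nu}.\qquad\square$$

## 6 DESIGNING A METHOD THAT TOLERATES ROUNDING

A pulse requires a value estimate to rise. Several algorithms prevent this by keeping historical minima [10, 14]. This known device also protects against rounding.

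**Proposition 6.1.** *Replace $\bar V_h^k(s)$ in (1) by its minimum over episodes $1,\dots,k$. Then, under Condition 1, Theorem 3.2 holds without the factor $N_\rho^H$.*

*Proof.* Lemma 4.3 is unchanged. For a fixed pair, the sequence $u_i=[\mathcal P_h(\bar V_{h+1}^{k_i}-V_{h+1}^\star)](x)$ is now non-increasing. The comparison of partial sums in Lemma 4.1 gives $\sum_i\alpha_t^iu_i\le\sum_i\bar\alpha_t^iu_i$.

Apply (3) to the observed values of $\bar V_{h+1}$ with weights $\alpha_t^i$, and to those of $\bar V_{h+1}-V_{h+1}^\star$ with weights $\bar\alpha_t^i$. We may truncate these functions to $[-1,0]$ and $[0,1]$, which changes nothing on the event of Lemma 4.3. Outside a further event of probability at most $\delta/4$,
$$[Q_h-Q_h^\star](x)\le\sum_i\alpha_t^iu_i+\tfrac32\beta(t)\le\sum_i\bar\alpha_t^i\varphi_{h+1}^{k_i}+2\beta(t).$$
The argument of Section 4.3 now applies with $\rho=1$. □

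**Remark 6.1.** With deterministic transitions, the estimates $\bar V_h^k(s)$ are already non-increasing in $k$, by backward induction in (1). The random source in Section 5 is therefore necessary.

## 7 CONCLUSIONS

The efficiency of optimistic Q-learning is not preserved when its learning rate changes by a constant factor. A monotone step decay that lies between two efficient rates can give almost linear regret for exponentially many episodes. The exponential growth of the magnitude function of [8] thus reflects a real effect, although the correct exponent is quadratic in $\ln\rho$.

Our lower bound is a worst-case statement. Its constants are large and its rewards are finely tuned, so it does not predict failure on typical problems. It also keeps $\rho$ fixed as $H$ grows, and we have not proved that the tolerance $1/\sqrt H$ is the largest possible. Other open cases are bonuses much larger than the standard one, bonuses computed from the rounded count, and infinite-horizon problems.
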